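# A Search-Line Proof for the Stochastic Dimension Zeroth-Order Estimator: Finite-Time Stationarity from One Scalar Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic dimension zeroth-order estimator (SDZE) of Liang and Gao trains a network from paired loss evaluations along Gaussian directions in a $q$-dimensional subspace. Its main guarantee bounds the time-averaged squared projected gradient for sufficiently small steps. It assumes a lower-bounded smooth objective with Lipschitz Hessian, and centered noise whose gradient is bounded in mean square. Although each update moves along a single line, the existing analysis goes through the bias and second moment of a random vector. We condition on that line instead. The update becomes a scalar gradient step with a chi-square step size, and one integral identity controls both truncation and noise. This gives a short, self-contained proof under the original hypotheses. Two terms of the bound are halved, and the third is divided by $q$. We also recover the full-gradient bounds under the original coverage conditions. For lazily refreshed subspaces we take smoothness to mean a Lipschitz gradient, and we show that a quadratic upper bound alone is insufficient there.

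## 1. Introduction

Reverse-mode differentiation can dominate the memory cost of training physics-informed neural networks [8]. Two-point zeroth-order (ZO) methods avoid it by updating the parameters from loss values alone. Low-rank perturbations with periodically refreshed bases were developed for language models in [2, 12]. Liang and Gao [4] combine such perturbations with a randomized residual whose random state is shared by the two evaluations. Their main theorem is a finite-time projected-stationarity bound, from which they obtain full-gradient bounds for fresh and reused subspaces.

Two routes to such results are standard. Gaussian smoothing treats the estimator as an unbiased gradient of an auxiliary objective and then transfers the conclusion to the original one [3, 7]. Biased stochastic-gradient theory works with the original objective, and the descent lemma of Ajalloeian and Stich [1] is a particularly short version of it. That lemma, however, takes vector bias and variance bounds as inputs, and for a ZO estimator most of the work lies in deriving them. A subspace bias bound is proved in [12], and the relevant mixed fourth moments are studied in [5]. The analysis in [4] follows the second route. It passes through a mean-square Lipschitz estimate, a variance proposition, a cubic Taylor bound, and a proposition on pseudo-gradient moments.

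We shorten this chain by averaging over the direction of the perturbation last. Proving descent on a sampled line is the usual approach to randomized coordinate descent [6] and random pursuit [10]. Ye [11] obtains a deterministic effective step on that line by dividing the step size by the squared length of the Gaussian vector. SDZE has no such normalization, and its effective step is unbounded. No normalization is needed for a bound in expectation, because the length of a standard Gaussian vector is independent of its direction.

This note makes three contributions.

- **A scalar proof of projected stationarity.** We prove the main theorem of [4] under its own hypotheses, listed as (A1)–(A4) below, with constants that are no larger. No lemma from the works above is invoked.
- **Full-gradient bounds.** The fresh-subspace bound follows directly from coverage. With blockwise coverage and a Lipschitz gradient, the lazy-refresh bound follows from the triangle inequality in $L^2$.
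- **The role of smoothness.** The projected bound needs only the upper half of the smoothness inequality. A planar example shows that the lazy-refresh bound needs more.

Section 2 fixes the setting, and Section 3 describes the reduction to a line. Section 4 states the bounds, Section 5 proves them, and Section 6 concludes. Appendix A contains the example, which the proofs do not use.

## 2. Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The objective is $\mathcal L:\mathbb R^P\to\mathbb R$. A random state $\omega\sim\mathbb P_s$ gives the jointly measurable stochastic loss
$$\widetilde\ell_\omega=\mathcal L+\eta_\omega .$$
The $\sigma$-field $\mathcal F_t$ contains everything sampled before iteration $t$.

### 2.2. Zeroth-order subspace updates

Fix $\theta_0\in\mathbb R^P$, a radius $\epsilon>0$, and a step size $\alpha>0$. At iteration $t$, SDZE selects $\mathcal Q_t\in\mathbb R^{P\times q}$ with $\mathcal Q_t^\top\mathcal Q_t=I_q$. Given $(\mathcal F_t,\mathcal Q_t)$, it draws $(z_t,\omega_t)\sim\mathcal N(0,I_q)\otimes\mathbb P_s$ and sets
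$$
\widehat g_t=\frac{\widetilde\ell_{\omega_t}(\theta_t+\epsilon\mathcal Q_tz_t)-\widetilde\ell_{\omega_t}(\theta_t-\epsilon\mathcal Q_tz_t)}{2\epsilon}\,\mathcal Q_tz_t,
\qquad
\theta_{t+1}=\theta_t-\alpha\widehat g_t .
\tag{2.1}
$$
The basis may depend on the past and may be reused arbitrarily. We abbreviate $g_t=\nabla\mathcal L(\theta_t)$.

### 2.3. Regularity conditions

Let $\mathcal U$ be $\mathbb R^P$, or any region that almost surely contains the segments joining the two query points in (2.1). The following hypotheses are those of [4].

- **(A1)** On $\mathcal U$, the noise $\eta_\omega$ is continuously differentiable, $\mathbb E_\omega\eta_\omega=0$, and $\mathbb E_\omega\|\nabla\eta_\omega\|^2\le L_\eta^2$.
- **(A2)** On $\mathcal U$, the Hessian of $\mathcal L$ is $\rho$-Lipschitz in operator norm.
- **(A3)** We have $\mathcal L\ge\mathcal L_{\inf}$ and, for some $\beta>0$ and all $x,y$,
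$$\mathcal L(y)\le\mathcal L(x)+\langle\nabla\mathcal L(x),y-x\rangle+\tfrac\beta2\|y-x\|^2 .$$
- **(A4)** The step size satisfies $\alpha\le 1/(4\beta(q+2))$.

We also keep the constants of [4], namely $\Delta_0=\mathcal L(\theta_0)-\mathcal L_{\inf}$ and
$$
B_\epsilon=\frac{\rho\epsilon^2}{6}q(q+2),
\qquad
V_{\epsilon,\eta}=L_\eta^2\,q(q+2)+\frac{\rho^2\epsilon^4}{18}q(q+2)(q+4)(q+6).
$$

## 3. Method

### 3.1. Reduction to the search line

Fix $t$ and write $z_t=Ru$ with $R=\|z_t\|$. The direction $u$ is uniform on the unit sphere and independent of $R$. The variable $R^2$ is chi-square with $q$ degrees of freedom, so
$$
\mathbb E R^{2k}=q(q+2)\cdots(q+2k-2).
\tag{3.1}
$$
Put $v=\mathcal Q_tu$, which is a unit vector, and $r=\epsilon R$. With $\omega=\omega_t$, the update (2.1) reads
$$
\theta_{t+1}=\theta_t-\alpha R^2D\,v,
\qquad
D=\frac{\widetilde\ell_\omega(\theta_t+rv)-\widetilde\ell_\omega(\theta_t-rv)}{2r}.
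\tag{3.2}
$$
This is a one-dimensional gradient step with step size $\alpha R^2$, in which $D$ estimates the slope $h=\langle g_t,v\rangle$. Since $\mathbb E[uu^\top]=I_q/q$,
$$
\mathbb E[qh^2]=\mathbb E\|\mathcal Q_t^\top g_t\|^2 .
\tag{3.3}
$$

### 3.2. Comparison with the moment route

Once the line is fixed, $h$ is a constant. The proof therefore needs no bias vector, no mixed Gaussian moment such as $\mathbb E[\langle a,z\rangle^2\|z\|^2]$, and no smoothed objective. The three preliminary estimates of [4] on noise increments, conditional variance, and the cubic remainder are replaced by the single identity (5.1).

The closing descent-and-telescoping step is classical [1, 3], and we claim no novelty for it. The version of [4] that we consulted defers the proofs of its moment proposition and convergence theorems to a supplement and does not include them. Our comparison is therefore with the chain of results stated there.

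## 4. Theoretical analysis

### 4.1. Projected stationarity

**Theorem 4.1 (projected stationarity).** *Under (A1)–(A4), the iterates (2.1) satisfy, for every $T\ge1$,*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\mathcal Q_t^\top\nabla\mathcal L(\theta_t)\|^2
\;\le\;
\mathcal E_T:=\frac{2\Delta_0}{\alpha T}+\frac{2B_\epsilon^2}{q}+\beta\alpha V_{\epsilon,\eta}.
\tag{4.1}
$$

The main theorem of [4] has the same left side. Its right side is
$$
\frac{4\Delta_0}{\alpha T}+2B_\epsilon^2+2\beta\alpha V_{\epsilon,\eta}=\frac{4\mathcal R_T}{\alpha T},
\qquad
\mathcal R_T:=\Delta_0+\frac{\alpha T}{2}B_\epsilon^2+\frac{\beta\alpha^2T}{2}V_{\epsilon,\eta}.
$$
Thus (4.1) implies it term by term for every $q\ge1$.

### 4.2. Full-gradient bounds

Let $F\ge1$ be the refresh period and let $\kappa>0$. Blockwise coverage means that, for $s=0,F,2F,\dots$,
$$
\mathbb E[\mathcal Q_s\mathcal Q_s^\top\mid\mathcal F_s]\succeq\kappa I_P,
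\qquad
\mathcal Q_t=\mathcal Q_s\quad(s\le t<s+F).
\tag{4.2}
$$

**Corollary 4.2 (fresh subspaces).** *Under (A1)–(A4) and (4.2) with $F=1$,*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\le\frac{\mathcal E_T}{\kappa}.
$$

**Theorem 4.3 (lazy refresh).** *Assume (A1)–(A4) and (4.2), and let $\nabla\mathcal L$ be $\beta$-Lipschitz. Then, for every $T\ge1$,*
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2
\le\frac{2\mathcal E_T}{\kappa}
+\frac{4\beta^2\alpha^2F(F-1)}{\kappa}\Big[2(q+2)\mathcal E_T+V_{\epsilon,\eta}\Big].
\tag{4.3}
$$

Because $\mathcal E_T\le4\mathcal R_T/(\alpha T)$, Corollary 4.2 implies the fresh-coverage bound of [4]. For the same reason, (4.3) implies the lazy-refresh bound of [4],
$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2
\le\frac{16\mathcal R_T}{\kappa\alpha T}
+\frac{4(1+\kappa/2)\beta^2F^2\alpha}{\kappa T}\Big[8(q+2)\mathcal R_T+\alpha TV_{\epsilon,\eta}\Big].
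\tag{4.4}
$$

**Remark 4.4 (meaning of smoothness).** Liang and Gao call $\mathcal L$ "$\beta$-smooth" but display only the upper inequality in (A3). Theorem 4.1 and Corollary 4.2 use only that inequality. Theorem 4.3 uses the customary meaning, a $\beta$-Lipschitz gradient. Under the weaker reading, (4.4) is false in general, as Appendix A shows.

## 5. Detailed proofs

### 5.1. Proof of Theorem 4.1

Fix $t$ and use the notation of Section 3.1. Let $\mathbb E_v$ denote expectation given $(\mathcal F_t,\mathcal Q_t,u)$. Under this conditioning $\theta_t$, $v$, and $h$ are fixed, while $R$ and $\omega$ are independent and keep their laws.

Put $\phi(x)=\mathcal L(\theta_t+xv)$, so that $h=\phi'(0)$. A difference quotient is the average of the derivative, and $x\phi''(0)$ averages to zero on $[-r,r]$. Hence
$$
D=h+\underbrace{\frac1{2r}\int_{-r}^{r}\big[\phi'(x)-\phi'(0)-x\phi''(0)\big]\,dx}_{b}
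+\underbrace{\frac1{2r}\int_{-r}^{r}\langle\nabla\eta_\omega(\theta_t+xv),v\rangle\,dx}_{\xi}.
\tag{5.1}
$$
By (A2), the first integrand is at most $\rho x^2/2$ in absolute value. Thus $|b|\le\rho\epsilon^2R^2/6$, and $b$ does not depend on $\omega$. The term $\xi$ is a difference quotient of $\eta_\omega$, so $\mathbb E_\omega\xi=0$. Jensen's inequality and (A1) give $\mathbb E_\omega\xi^2\le L_\eta^2$.

It follows that $\mathbb E_\omega D=h+b$ and $\mathbb E_\omega D^2\le2h^2+2b^2+L_\eta^2$. Averaging over $R$ with (3.1) gives
$$
\mathbb E_v[R^2hD]\ge qh^2-B_\epsilon|h|,
\qquad
\mathbb E_v[R^4D^2]\le2q(q+2)h^2+V_{\epsilon,\eta}.
\tag{5.2}
$$
Now apply (A3) to the step (3.2):
$$
\begin{aligned}
\mathbb E_v\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)
&\le-\alpha\,\mathbb E_v[R^2hD]+\tfrac12\beta\alpha^2\,\mathbb E_v[R^4D^2]\\
&\le-\tfrac34\alpha qh^2+\alpha B_\epsilon|h|+\tfrac12\beta\alpha^2V_{\epsilon,\eta}\\
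&\le-\tfrac12\alpha qh^2+\alpha B_\epsilon^2/q+\tfrac12\beta\alpha^2V_{\epsilon,\eta}.
\end{aligned}
\tag{5.3}
$$
The second line uses (5.2) and (A4). The third uses $B_\epsilon|h|\le qh^2/4+B_\epsilon^2/q$.

Take full expectations and apply (3.3). These expectations are finite by induction on $t$, since $\mathcal L\ge\mathcal L_{\inf}$. Summing over $t<T$ and dividing by $\alpha T/2$ yields (4.1). ∎

### 5.2. Proof of Corollary 4.2

At a refresh time $s$, the vector $g_s$ is $\mathcal F_s$-measurable. Therefore (4.2) gives
$$
\kappa\,\mathbb E\|g_s\|^2\le\mathbb E\|\mathcal Q_s^\top g_s\|^2 .
\tag{5.4}
$$
When $F=1$, every time is a refresh time, and Theorem 4.1 finishes the proof. ∎

### 5.3. Proof of Theorem 4.3

Since $\|\widehat g_t\|^2=R^4D^2$, relations (5.2), (3.3), and (4.1) give
$$
\frac1T\sum_{t<T}\mathbb E\|\widehat g_t\|^2\le2(q+2)\mathcal E_T+V_{\epsilon,\eta}.
\tag{5.5}
$$
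In particular, the iterates and their gradients belong to $L^2$.

Let $t$ lie in the block that starts at $s$. We have $\kappa\le1$ because $\mathcal Q_s\mathcal Q_s^\top\preceq I_P$. The map
$$X\mapsto\sqrt\kappa\,\|X\|_{L^2}-\|\mathcal Q_s^\top X\|_{L^2}$$
is therefore $2$-Lipschitz on $L^2$, and by (5.4) it is nonpositive at $g_s$. Evaluating it at $g_t$ gives
$$
\sqrt\kappa\,\|g_t\|_{L^2}
\le\|\mathcal Q_t^\top g_t\|_{L^2}+2\|g_t-g_s\|_{L^2}
\le\|\mathcal Q_t^\top g_t\|_{L^2}+2\beta\alpha\sum_{j=s}^{t-1}\|\widehat g_j\|_{L^2}.
$$
We square and apply Cauchy–Schwarz, as in the usual drift estimate for local SGD [9]:
$$
\kappa\,\mathbb E\|g_t\|^2\le2\,\mathbb E\|\mathcal Q_t^\top g_t\|^2+8\beta^2\alpha^2(t-s)\sum_{j=s}^{t-1}\mathbb E\|\widehat g_j\|^2 .
$$
Within any block, including an incomplete last one, the factors $t-s$ sum to at most $F(F-1)/2$. Hence
$$
\kappa\sum_{t<T}\mathbb E\|g_t\|^2
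\le2\sum_{t<T}\mathbb E\|\mathcal Q_t^\top g_t\|^2+4\beta^2\alpha^2F(F-1)\sum_{t<T}\mathbb E\|\widehat g_t\|^2 .
$$
Inserting (4.1) and (5.5) proves (4.3). ∎

## 6. Conclusions

Under (A1)–(A4), projected stationarity of SDZE follows from the scalar inequality (5.3), which holds conditionally on the search line. The length of the Gaussian perturbation produces the constants $B_\epsilon$ and $V_{\epsilon,\eta}$ and the step-size restriction. The law of its direction enters only through (3.3). Coverage converts the projected bound into a full-gradient bound, provided that the gradient is Lipschitz when a basis is reused.

## Appendix A. One-sided smoothness and lazy refresh

**Proposition A.1 (the upper inequality is insufficient).** *There is an instance with $P=2$, $q=1$, $\eta_\omega=0$, $\beta=2$, and $\kappa=1/2$ that satisfies (A1)–(A4) and (4.2) but violates (4.4).*

The instance uses random coordinate bases, which (4.2) allows. We make no claim about the particular Haar bases implemented in [4].

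*Proof.* **Objective.** Fix a smooth concave function $\psi$ with $\psi'=1$ on $(-\infty,0]$ and $\psi=0$ on $[1/2,\infty)$. Then $0\le\psi'\le1$ and $\psi(x)\ge-|x|-1/2$.

Let $M\ge1$ be an integer and put $N=M^2$. Choose a smooth $w$ with $0\le w''\le1$ that equals $-2x$ for $x\le2\pi N$ and is constant for $x\ge2\pi(N+1)$. Set
$$
\mathcal L(x,y)=w(x)+\tfrac12y^2+\psi(My+\cos x),\qquad\theta_0=(0,0).
$$
The second and third derivatives are bounded, so (A2) holds for some $\rho$. With $a=(-\sin x,M)^\top$,
$$
\nabla^2\mathcal L=\operatorname{diag}(w''-\psi'\cos x,\;1)+\psi''aa^\top\preceq2I_2 .
$$
Moreover, $\mathcal L(\theta_0)=0$ and $\mathcal L\ge-4\pi(N+1)-N/2-3/2\ge-28N$. Thus (A3) holds with $\beta=2$ and $\Delta_0=28N$. At each refresh, choose $\mathcal Q_s=e_1$ or $e_2$ independently with equal probability, so that $\kappa=1/2$.

**Coordinate flows.** On $y=0$ and $0\le x\le2\pi N$, the gradient flow in the first coordinate is
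$$\dot x=2+\psi'(\cos x)\sin x\in[1,3].$$
It advances by $2\pi$ in a time $\tau\le2\pi$ that does not depend on $M$. During this time it spends at least $\pi/3\ge\tau/6$ in the region $\cos x\le0$, where $\partial_y\mathcal L=M$. At the points $(2\pi k,0)$ we have $\partial_y\mathcal L=0$, so the flow in the second coordinate is stationary there.

**Passage to the limit.** Take $\alpha=\tau/F$ and $T=NF$, so that (A4) holds for large $F$. Give each of the $N$ blocks one basis and one infinite Gaussian sequence, and use these for all $F$ and $\epsilon$. As $\epsilon\to0$, the iterates converge almost surely to those of
$$
\theta_{t+1}=\theta_t-\alpha z_t^2\,\mathcal Q_t\mathcal Q_t^\top\nabla\mathcal L(\theta_t).
$$
Within a block, this is Euler's scheme with steps $\alpha z_t^2$ for a globally Lipschitz vector field. The strong law of large numbers gives
$$
\max_{k\le F}\Big|\sum_{j<k}\alpha z_{s+j}^2-\alpha k\Big|\to0\quad\text{almost surely as }F\to\infty .
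$$
In particular, the largest step tends to zero. The iterates therefore converge uniformly to the path that follows the selected coordinate flow for time $\tau$ in each block.

This path starts every block at a point $(2\pi k,0)$. It rests during an $e_2$-block and advances by $2\pi$ during an $e_1$-block. By Fatou's lemma,
$$
\liminf_{F\to\infty}\,\liminf_{\epsilon\to0}\,\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal L(\theta_t)\|^2\ge\frac12\cdot\frac16\,M^2 .
$$
On the other hand, $B_\epsilon$ and $V_{\epsilon,\eta}$ vanish as $\epsilon\to0$. The right side of (4.4) then tends to $56\,(16/\tau+480\tau)$, which depends on neither $F$ nor $M$. Choosing $M$ large, then $F$ large, and then $\epsilon$ small violates (4.4). ∎
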